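\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cA{{\mathcal A}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\cZ{{\mathcal Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ball}{\bar{\mathbb B}}
\newcommand{\dist}{{\sf dist}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{frontmatter}

\title{On an Elementary Proof of the Error Bound for Rank-Constrained Affine Matrix Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank solutions of linear matrix equations are sought in many applications, and error bounds tell us how far an approximate solution lies from an exact one. For $m\times n$ matrices of rank at most $r$, Chen, Sun and Zhang proved a H\"olderian error bound on compact sets with exponent $1/(4\cdot 9^{N-1})$, where $N=n(m+n-r)$. Their proof combines nonsmooth analysis with the effective {\L}ojasiewicz gradient inequality of D'Acunto and Kurdyka. This paper gives a short proof from first principles. It uses a dimension count, the vanishing of the gradient at an interior minimum, and the boundedness of linear functionals in finite dimensions. No form of the {\L}ojasiewicz inequality and no semi-algebraic geometry is assumed. The proof also yields the exponent $1/(2(N+1)4^N)$, which is better whenever $m\ge n\ge2$.
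\end{abstract}

\end{frontmatter}

\section{Introduction}

Given a linear map $\cA:\R^{m\times n}\to\R^l$, a vector $b\in\R^l$ and integers $0\le r\le n\le m$ with $n\ge1$, consider the set
\begin{equation}\label{eq:S}
\cS=\{X\in\R^{m\times n}\mid \cA(X)=b,\ \rank(X)\le r\}.
\end{equation}
Finding a point of $\cS$ is the basic task in matrix completion and low-rank recovery \cite{CandesRecht,RechtFazelParrilo}. An error bound estimates $\dist(X,\cS)$ by a computable residual, so that the decay of the residual along an algorithm can be turned into a rate of approach to $\cS$ \cite{Pang}. For \eqref{eq:S} the natural residual is
\begin{equation}\label{eq:f}
f(X):=\sum_{i=r+1}^{n}\sigma_i^2(X)+\frac12\|\cA(X)-b\|^2,
\end{equation}
where $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values of $X$.

Lipschitzian error bounds are available for certain structured rank-constrained sets \cite{BiPan}. For arbitrary $\cA$ and $b$, the inequality of H\"ormander \cite{Hormander} and {\L}ojasiewicz \cite{Lojasiewicz} gives a H\"olderian bound with an unspecified exponent. Chen, Sun and Zhang \cite[Proposition~3.6]{CSZ} made it explicit: if $\cS\ne\emptyset$, then for each compact set $\cK$ there is $c>0$ with
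\begin{equation}\label{eq:EB}
c\cdot\dist(X,\cS)\le f(X)^\tau\quad\text{for all }X\in\cK,
\end{equation}
where $\tau=1/(4\cdot9^{N-1})$ and $N=n(m+n-r)$.\footnote{In \cite{CSZ} the sum in \eqref{eq:f} is printed as starting at $i=n-r+1$. The variational formula on which that paper's proof rests gives \eqref{eq:f}, so we regard this as a misprint. If $2r\ge n$, the printed residual is at least $f$, and our bound covers it too. If $2r<n$, it can vanish on matrices of rank $r+1$, and no error bound holds for it in general.} Following Dinh and Pham \cite{DinhPham}, they write $f$ as a partial minimum of a quartic polynomial, prove H\"older stability of the minimizers, and describe the limiting subdifferential of $f$. They then transfer the gradient inequality of D'Acunto and Kurdyka \cite{DK} from the quartic to $f$, and finally convert it into a distance estimate.

The nonsmooth steps can be avoided by quoting the distance inequality of Kurdyka and Spodzieja \cite{KS} for a suitable quartic. This is the shortest route to \eqref{eq:EB} that we know from the literature. However, \cite{KS} is itself deduced from \cite{DK}, so the real difficulty remains in the quoted theorem, whose proof bounds the degree of the ridge and valley lines of a generic polynomial. Other effective {\L}ojasiewicz inequalities require an isolated zero \cite{Gwozdziewicz,Kollar}, rely on effective elimination over the reals \cite{Solerno,BasuMN}, or use curve selection and degree estimates for complex varieties \cite{OSS}.

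The contribution of this paper is a proof of \eqref{eq:EB} that quotes none of these results. The idea is as follows. Let $P$ be a nonnegative polynomial, and let $x$ be a point at distance about $\delta$ from its zeros. Take a paraboloid that is positive only near $x$, and choose $t$ so that it touches the graph of $tP$ from below. If $P(x)$ is small, then $t$ is large. By a dimension count, $t$ is a root of one fixed polynomial whose coefficients depend polynomially on the paraboloid, and a large root forces the leading coefficient to be small. This applies to a whole ball of paraboloids, of radius about $\delta^2$. A nonzero polynomial cannot be too small on a whole ball, and hence $P(x)$ cannot be too small. Our main result, Proposition~\ref{prop:EB}, follows at once.

The separate ingredients are classical. Reading a growth rate off a polynomial relation goes back at least to \cite{Hormander}, and is also the last step in \cite{BasuMN,OSS}. Lemma~\ref{lem:dep} is the standard counting version of Perron's theorem \cite{Ploski}, and Lemma~\ref{lem:ball} is a crude inequality of Remez type. Touching by paraboloids is familiar from viscosity solutions \cite{CaffarelliCabre} and Moreau envelopes \cite{RW}. The lifting to a quartic is adapted from \cite{CSZ,DinhPham}. We have not found in the literature the combination of these tools that proves Theorem~\ref{thm:poly}.

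\section{Notation and Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the trace inner product and the Frobenius norm. The closed ball with center $x$ and radius $\rho$ is $\Ball(x,\rho)$, and $\dist(x,A):=\inf_{y\in A}\|x-y\|$. Polynomials have real coefficients unless stated otherwise, and $\R(t)$ is the field of rational functions of $t$.

We need two facts about polynomials. The first says that $N+1$ polynomials in $N$ variables, depending on a parameter $t$, satisfy a relation of controlled degree.

\begin{lemma}\label{lem:dep}
Let $N,d\ge1$, and let $F=(F_0,\dots,F_N)$ consist of polynomials in $(t,y)\in\R\times\R^N$ of degree at most $d$ in $y$. Put $D:=(N+1)d^N-1$. Then there is a nonzero polynomial $Q(t,z)$ on $\R\times\R^{N+1}$, of degree at most $D$ in $z$, such that
\[
Q(t,F(t,y))=0\quad\text{for all }(t,y).
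\]
\end{lemma}
\begin{proof}
Consider the $\binom{D+N+1}{N+1}$ products $F_0^{\alpha_0}\cdots F_N^{\alpha_N}$ with $\alpha_0+\dots+\alpha_N\le D$. They lie in the space of polynomials in $y$ of degree at most $dD$ with coefficients in $\R(t)$. The dimension of this space over $\R(t)$ is
\[
\prod_{i=1}^N\frac{dD+i}{i}\le d^N\binom{D+N}{N}
<\frac{D+N+1}{N+1}\binom{D+N}{N}=\binom{D+N+1}{N+1}.
\]
So the products are linearly dependent over $\R(t)$. Clearing denominators in a nontrivial linear relation gives $Q$.
\end{proof}

The second fact bounds a polynomial from below on small balls, uniformly in their centers.

\begin{lemma}\label{lem:ball}
Let $q$ be a nonzero polynomial of degree at most $D$. Then there is $\gamma>0$ such that
\[
\max_{z\in\Ball(\bar z,\rho)}|q(z)|\ge\gamma\rho^D\quad\text{for all }\bar z\text{ and all }\rho\in(0,1].
\]
\end{lemma}
\begin{proof}
Let $\beta z^\alpha$, with $\beta\ne0$, be a term of $q$ of maximal degree $e\le D$. The coefficient of $u^\alpha$ in the polynomial $u\mapsto q(\bar z+\rho u)$ is $\beta\rho^e$, whatever $\bar z$ is. Taking this coefficient is a linear functional on the finite-dimensional space of polynomials of degree at most $D$, normed by the maximum modulus on the unit ball. If $C$ is the norm of this functional, then
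\[
|\beta|\rho^D\le|\beta|\rho^e\le C\max_{\|u\|\le1}|q(\bar z+\rho u)|.\qedhere
\]
\end{proof}

\section{Deriving the Error Bound}

We first treat an arbitrary nonnegative polynomial $P$ on $\R^N$ of degree at most $d$, where $d\ge2$. For $z=(w,a)\in\R\times\R^N$, define the paraboloid
\[
h_z(y):=w+\langle a,y\rangle-\|y\|^2.
\]
Define also the map $F:\R\times\R^N\to\R\times\R^N$ by
\begin{equation}\label{eq:F}
F(t,y):=\Bigl(tP(y)-t\langle\nabla P(y),y\rangle-\|y\|^2,\ \ t\nabla P(y)+2y\Bigr).
\end{equation}
Its $N+1$ components are polynomials of degree at most $d$ in $y$. As the next proof shows, $F(t,y)$ is the parameter of the paraboloid tangent to $tP$ at $y$.

\begin{lemma}\label{lem:touch}
Let $B$ be a closed ball with center $x$ on which $P>0$. Suppose that $h_z(x)>0$ and that $h_z\le0$ on the boundary of $B$. Then $z=F(t,y)$ for some $y\in B$ and some $t\ge h_z(x)/P(x)$.
\end{lemma}
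\begin{proof}
Let $t$ be the maximum of $h_z/P$ on $B$, attained at $y$. Then $t\ge h_z(x)/P(x)>0$, so $y$ is an interior point of $B$. The function $tP-h_z$ is nonnegative on $B$ and vanishes at $y$, so its gradient vanishes at $y$ as well. Thus
\[
a=t\nabla P(y)+2y,\qquad w=tP(y)-\langle a,y\rangle+\|y\|^2.
\]
Substituting the first equation into the second gives $z=F(t,y)$.
\end{proof}

Applying this lemma to a ball of parameters $z$ gives an error bound for $P$.

\begin{theorem}\label{thm:poly}
Suppose that $\cZ:=P^{-1}(0)$ is nonempty. For each compact set $K\subset\R^N$ there is $c>0$ such that
\[
c\cdot\dist(x,\cZ)^{2(N+1)d^N}\le P(x)\quad\text{for all }x\in K.
\]
\end{theorem}
\begin{proof}
Let $D$ and $Q$ be given by Lemma~\ref{lem:dep} for the map \eqref{eq:F}. Write $Q(t,z)=\sum_{j=0}^kq_j(z)t^j$, where $q_k$ is not the zero polynomial. Whenever $t>0$ and $Q(t,z)=0$, we have
\begin{equation}\label{eq:root}
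|q_k(z)|\le\frac1t\sum_{j=0}^k|q_j(z)|.
\end{equation}
This is clear for $t\le1$, and for $t>1$ it follows from $q_k(z)=-\sum_{j<k}q_j(z)t^{j-k}$.

Take $x\in K\setminus\cZ$, and put $\delta:=\dist(x,\cZ)/3>0$ and $B:=\Ball(x,2\delta)$. Then $P>0$ on $B$. Since $K$ is bounded and $\cZ\neq\emptyset$, there is a constant $M$, independent of $x$, such that $\delta^2\le M$ and $\|(1,y)\|\le M$ for all $y\in B$. Set
\[
\bar z:=(2\delta^2-\|x\|^2,\ 2x),\qquad\rho:=\delta^2/M\le1,
\]
so that $h_{\bar z}(y)=2\delta^2-\|y-x\|^2$. For every $z\in\Ball(\bar z,\rho)$ and $y\in B$,
\[
|h_z(y)-h_{\bar z}(y)|=|\langle z-\bar z,(1,y)\rangle|\le\delta^2.
\]
Hence $h_z(x)\ge\delta^2$, and $h_z\le-\delta^2$ on the boundary of $B$. By Lemma~\ref{lem:touch}, $z=F(t,y)$ for some $y$ and some $t\ge\delta^2/P(x)$. In particular $Q(t,z)=0$.

As $x$ varies, the balls $\Ball(\bar z,\rho)$ stay in a fixed bounded set, on which $\sum_j|q_j|$ is at most some constant $C>0$. So \eqref{eq:root} gives $|q_k(z)|\le CP(x)/\delta^2$ for every $z\in\Ball(\bar z,\rho)$. Lemma~\ref{lem:ball}, applied to $q_k$, now yields
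\[
\gamma\Bigl(\frac{\delta^2}{M}\Bigr)^{D}\le\max_{z\in\Ball(\bar z,\rho)}|q_k(z)|\le\frac{C\,P(x)}{\delta^2}.
\]
The constants $\gamma$, $M$ and $C$ do not depend on $x$, and $2D+2=2(N+1)d^N$. This proves the inequality on $K\setminus\cZ$, and on $\cZ$ it is trivial.
\end{proof}

We now return to the set \eqref{eq:S} and the residual \eqref{eq:f}.

\begin{proposition}\label{prop:EB}
Suppose that $\cS\ne\emptyset$, and let $N=n(m+n-r)$. For each compact set $\cK\subset\R^{m\times n}$ there is $c>0$ such that
\[
c\cdot\dist(X,\cS)\le f(X)^\tau\quad\text{for all }X\in\cK,
\]
both for $\tau=\tau_0:=\dfrac1{4\cdot9^{N-1}}$ and for $\tau=\tau_1:=\dfrac1{2(N+1)4^N}$.
\end{proposition}
\begin{proof}
On $\R^{m\times n}\times\R^{n\times(n-r)}\cong\R^N$, consider the nonnegative polynomial
\[
P(X,V):=\|XV\|^2+\frac12\|\cA(X)-b\|^2+\|V^\top V-I_{n-r}\|^2,
\]
which has degree at most $4$ (the terms with $V$ are absent if $r=n$). A matrix has rank at most $r$ exactly when its kernel contains $n-r$ orthonormal vectors. So the zero set $\cZ$ of $P$ projects onto $\cS$.

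For $X\in\cK$, let the columns of $V_X$ be orthonormal right singular vectors belonging to $\sigma_{r+1}(X),\dots,\sigma_n(X)$. Then $P(X,V_X)=f(X)$, and all the pairs $(X,V_X)$ lie in one compact set. Theorem~\ref{thm:poly} with $d=4$ gives a constant $C$ with
\[
\dist(X,\cS)\le\dist((X,V_X),\cZ)\le Cf(X)^{\tau_1}\quad\text{for all }X\in\cK.
\]

Since $f$ is bounded on $\cK$, a bound with one exponent implies the bound with any smaller positive exponent. If $n\ge2$, then $N\ge mn\ge4$, and $\tau_0<\tau_1$. Indeed, the inequality $2(N+1)4^N<4\cdot9^{N-1}$ reads $2560<2916$ at $N=4$, and its left side grows by a factor less than $9$ at each step. If $n=1$, then either $r=0$ and $\cS=\{0\}$, or $r=1$ and $\cS=\cA^{-1}(b)$. In both cases linear algebra gives the bound with exponent $1/2$, which exceeds $\tau_0$.
\end{proof}

This completes the proof of \eqref{eq:EB}. The two supplements below each quote a standard result, and neither was used above.

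First, the proof of Theorem~\ref{thm:poly} gives the power $2D+2$ for any relation $Q$ of degree at most $D$ in $z$, so a sharper form of Lemma~\ref{lem:dep} improves the exponent. Perron's theorem \cite{Ploski} states that $N+1$ polynomials in $N$ variables over a field, of positive degrees $d_0,\dots,d_N$, satisfy a nonzero polynomial relation all of whose monomials $z^\alpha$ have $\sum_id_i\alpha_i\le d_0\cdots d_N$. Over $\R(t)$, the components of \eqref{eq:F} are nonconstant in $y$, with $d_0\le d$ and $d_1,\dots,d_N\le d-1$. The relation therefore has degree at most $d_0\cdots d_N/\min_id_i\le d(d-1)^{N-1}$. Hence Theorem~\ref{thm:poly} holds with the power $2d(d-1)^{N-1}+2$, and Proposition~\ref{prop:EB} holds with
\[
\tau=\tau_2:=\frac1{8\cdot3^{N-1}+2}.
\]

Second, the global bound of \cite[Theorem~3.8]{CSZ} follows with any of these exponents. Let $\partial f$ denote the limiting subdifferential of $f$. The hypothesis, taken from \cite{CSZ,DinhPham}, is the following.

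\begin{assumption}\label{ass:reg}
There are $\lambda,R>0$ such that $\dist(0,\partial f(X))\ge\lambda$ whenever $\|X\|\ge R$.
\end{assumption}

\begin{theorem}\label{thm:global}
Suppose that $\cS\neq\emptyset$ and Assumption~\ref{ass:reg} holds, and let $\tau\in\{\tau_0,\tau_1,\tau_2\}$. Then $\cS$ is compact, and there is $c>0$ such that
\[
c\cdot\dist(X,\cS)\le f(X)^\tau+f(X)\quad\text{for all }X\in\R^{m\times n}.
\]
\end{theorem}
\begin{proof}
We use Fermat's rule and the sum rule in the following form \cite[Chapter~10]{RW}: if $\psi$ is Lipschitz with constant $\mu$ and $Y$ minimizes $f+\psi$, then $\dist(0,\partial f(Y))\le\mu$. Taking $\psi=0$ shows that the closed set $\cS$ lies in $\Ball(0,R)$.

Given $X$, let $Y$ minimize the continuous coercive function $f+\frac\lambda2\|\cdot-X\|$. Then $\|Y\|<R$ by Assumption~\ref{ass:reg}, and $f(Y)+\frac\lambda2\|Y-X\|\le f(X)$. The error bound on $\Ball(0,R)$ gives a constant $C$, independent of $X$, with
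\[
\dist(X,\cS)\le\|X-Y\|+Cf(Y)^\tau\le\frac2\lambda f(X)+Cf(X)^\tau.\qedhere
\]
\end{proof}

\section{Conclusion}

We have proved the error bound of Chen, Sun and Zhang for rank-constrained affine matrix sets using only linear algebra and calculus. The argument estimates the distance directly, so the gradient and subgradient inequalities that serve as intermediate steps in \cite{CSZ} are neither needed nor reproved. The exponent depends only on the degree of one polynomial relation among the components of \eqref{eq:F}. We do not claim that the resulting exponents are optimal. For structured maps $\cA$, a relation of lower degree would immediately give a sharper bound.

\end{document}
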